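\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rev}{\mathit{Rev}^*}
\newcommand{\RevSingle}{\mathit{RevSingle}^*}
\newcommand{\RevND}{\mathit{RevND}^*}

\title{When a Free Sample Replaces a Menu of Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist sells information to a buyer who has two actions. His gain from acting is non-decreasing in a private type, which is independent of the state. For payoffs linear in the type, Liu, Shen and Xu showed that a menu of threshold experiments is optimal and that selling a single experiment can be arbitrarily worse. We show that the seller can nevertheless earn the optimal revenue without asking the buyer for his type or offering him a menu. She announces for free at most two candidate states, one of them real, and posts one price, which depends on the candidates, for saying which. We give this mechanism and its revenue in closed form. For every continuous monotone payoff, it is optimal among sequential mechanisms in which the buyer chooses only when to leave. It is optimal among all mechanisms, for all distributions of types and states, if payoffs satisfy a monotone-ratio condition that includes the linear case. For strictly increasing payoffs with an always-good and an always-bad state, this condition is also necessary.
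\end{abstract}

\section{Introduction}

A credit bureau, a vehicle inspector or a market analyst serves clients who differ in how much good news they need before they act. A seller who cannot observe these differences can screen for them by designing a separate test for each kind of client. \citet{LSX}, henceforth LSX, found the best way to do so when the buyer (he) has two actions and a payoff linear in his type. Their seller (she) offers a menu of threshold experiments, typically a continuum of them. They also showed that a single experiment may earn an arbitrarily small share of the optimal revenue, and concluded that information discrimination is crucial.

That comparison gives the non-discriminating seller only one round. The model allows several, and extra rounds are known to be useless only for a seller who may first elicit the type. This paper asks what they are worth to a seller who may not. \emph{How much can she earn if every buyer faces the same signals and the same payment requests, and decides only when to leave?}

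As an example, suppose that acting pays $t-q$ and not acting pays $0$, where the type $t$ and the state $q$ are independent and uniform on $[0,1]$. The best single price earns $1/54$, and the optimal menu earns $1/48$. Now let the seller publish $d=|q-\frac12|$ for free and charge $d/4$ for the sign of $q-\frac12$. The sign is worth $\frac12(d-|t-\frac12|)^+$ to type $t$, so it sells with probability $d$. The revenue is $\Ex[d^2/4]=1/48$. Giving away the magnitude and selling the sign does exactly as well as the whole menu. We show that this happens in every instance of the linear model, and we determine how far beyond that model it extends.

\subsection*{Main Result}

Let the payoff $v(q,t)$ from acting be any continuous non-decreasing function of $t$, and let $F$ be the type distribution. When $F$ has no atoms, the most that a sequential mechanism can earn without discriminating is
\begin{equation}\label{eq:intro}
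R=\min_{c\in[0,1]}\ \Ex_q\Big[\max_{\tau}\ v(q,\tau)\,\big(c-F(\tau)\big)\Big].
\end{equation}
Atoms require only a change of notation. The optimum is attained by a \emph{decoy mechanism}: the seller shows the true state next to a randomly drawn decoy, and charges for telling them apart. Neither convexity of $v$ nor regularity of $F$ is needed, and there is no ironing.

We then compare $R$ with the unrestricted optimum. Call the payoffs \emph{ratio-ordered} if the ratio of the gains in any two states is monotone in the type, and likewise the ratio of the losses. Linear payoffs are ratio-ordered, as are many non-convex payoffs that the analysis of LSX does not cover. For ratio-ordered payoffs, no mechanism at all earns more than $R$ (Theorem~\ref{thm:main}). Among strictly increasing payoffs with an always-good and an always-bad state, these are exactly the payoffs for which discrimination never raises revenue (Theorem~\ref{thm:converse}). Outside the class, it can raise revenue by an unbounded factor even when payoffs are convex.

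For linear payoffs, free samples can replace non-optimal mechanisms too. Given any mechanism with non-negative expected payments, a free sample followed by a posted price gives every type the same utility and collects at least as much from every type (Theorem~\ref{thm:dominance}).

\subsection*{Related Works}

\textbf{Menus and posted prices for information.}
We use the model of LSX, whose sequential mechanisms come from \citet{BKP}. The constant $c$ in \eqref{eq:intro} plays the role of the weight in their mixed virtual value, a multiplier of the kind familiar from \citet{Jullien}. \citet{BBS} study optimal menus for buyers with private beliefs. \citet{BCVZ} bound the loss from selling only full information, and \citet{KSY} characterize, under regularity assumptions, when there is no loss. In these comparisons the price is posted before anything is disclosed.

\textbf{Free samples.}
The closest work is \citet{ZC}, who study the format used here: a free signal, followed by a signal-dependent price for the state. Their buyers hold personal beliefs. For a single buyer type, they describe the optimum as a concave closure, bound the support of the optimal posteriors, and observe that the signal is useless if that type shares the seller's prior. With many types, they show that the general problem is NP-hard to approximate within a constant. Free information also helps in \citet{DM}, where the buyer's prior is misspecified. \citet{Milchtaich} shows that it cannot help against a decision maker who has the common prior and no private information. Our buyer has the common prior, and the sample serves to screen his private preferences. To our knowledge, neither formula \eqref{eq:intro} nor the equivalence with unrestricted mechanisms has appeared before.

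\textbf{Information design.}
\citet{KMZL} prove that a persuader without transfers gains nothing by eliciting the type of a receiver with two actions and linear payoffs. Theorem~\ref{thm:dominance} is a counterpart with payments. Its proof starts from the representation of information by convex functions used there and in \citet{GK}; the new task is to collect the payments. Signals that pool pairs of states appear in \citet{RS} and \citet{KCW}. Our way of drawing the decoy is the classical decomposition of a mean-zero distribution into two-point distributions, used in Skorokhod embedding \citep[see][]{Durrett}.

\textbf{Selling several goods.}
Monotone ratios underlie the optimality of pure bundling in \citet{HH}, of upgrade pricing in \citet{BBHS}, and of elasticity-ordered menus in \citet{Yang}, who also proves a converse. Lemma~\ref{lem:ratio} below is a result of this kind, and the idea of passing to allocations that tempt higher types less is not ours. We prove the lemma directly because our payoffs change sign and need not be smooth. The example in Proposition~\ref{prop:gap} borrows the rapidly growing values of \citet{HN}.

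\section{Model and Problem Formulation}

\subsection{The Setup}

The buyer chooses between a passive action, worth $0$, and an active action, worth $v(q,t)$. The state $q$ lies in a standard Borel space $Q$, has distribution $G$, and is observed by the seller. The type $t\in T=[t_1,t_2]$, where $t_1<t_2$, is private and has an arbitrary distribution function $F$. State and type are independent, and utility is quasi-linear in money.

Throughout, $v$ is measurable in $q$, is continuous and non-decreasing in $t$, and satisfies $\Ex[\hat v(q)]<\infty$, where $\hat v(q)=\max_{t\in T}|v(q,t)|$. We call $v$ \emph{linear} if $v(q,t)=\alpha(q)[t+\beta(q)]$ with $\alpha\ge0$. We write $v(t)=\Ex[v(q,t)]$, $x^\pm=\max\{\pm x,0\}$ and $\Ex[X;A]=\Ex[X\mathbf 1_A]$.

\subsection{Mechanism Space}

A \emph{sequential mechanism} is a game tree of finite depth to which the seller commits. At a seller node, a signal is drawn from a state-dependent distribution. At a transfer node, a payment of either sign is due. At a buyer node, the buyer sends a message. Signals and messages range over standard Borel spaces. The buyer may leave at any moment, in particular instead of paying, and takes his action after leaving.

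\begin{definition}[\textbf{Non-Discriminatory and Free-Sample Mechanisms}]
A sequential mechanism is \emph{non-discriminatory} if it has no buyer nodes. A \emph{free-sample mechanism} is the special case in which the seller sends one free signal, the sample, and then offers to reveal $q$ at a non-negative price determined by the sample. It is \emph{pairwise} if each sample leaves at most two states possible.
\end{definition}

A mechanism is taken together with an optimal strategy for each type, with integrable payments and measurable dependence on the type. In our constructions an indifferent buyer purchases. Our upper bounds hold however ties are broken.

\subsection{Formulating the Problem}

Let $A_t$ be the event that type $t$ acts, $p(t)$ his expected payment, and $u(t)=\Ex[v(q,t);A_t]-p(t)$ his utility. He can leave at once. He can also copy the strategy of any type $s$, which by independence costs him $p(s)$ in expectation. Hence every sequential mechanism satisfies
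\begin{equation}\label{eq:IC}
u(t)\ \ge\ \max\big\{0,\ v(t),\ \Ex[v(q,t);A_s]-p(s)\big\}\qquad\text{for all }s,t\in T.
\end{equation}
In particular $p$ is bounded. The revenue is $\int p\,\dd F$. We denote its supremum by $\Rev$ over all sequential mechanisms, by $\RevND$ over non-discriminatory ones, and by $\RevSingle$ over posted prices for full information. Thus $\RevSingle\le\RevND\le\Rev$, and our problem is to find the middle term.

We will use one symmetry, which we call \emph{mirroring}. Exchanging the names of the two actions and reversing the order of types replaces $v(q,t)$ by $-v(q,-t)$. This shifts each type's utility by a constant, so it changes neither incentives nor payments.

\section{The Optimal Mechanism}

The mechanism assigns to each state a \emph{cutoff}, the type who is meant to be on the margin of acting in that state. To allow for atoms, let
\[
\Gamma=\{(\tau,z):\ \tau\in T,\ F(\tau-)\le z\le F(\tau)\}
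\]
be the graph of $F$ with its jumps filled in. It is compact and totally ordered coordinatewise. Define
\begin{equation}\label{eq:R}
\rho_c(q)=\max_{(\tau,z)\in\Gamma}v(q,\tau)(c-z),\qquad
\Phi(c)=\Ex[\rho_c(q)],\qquad R=\min_{c\in[0,1]}\Phi(c).
\end{equation}
The function $\Phi$ is convex and Lipschitz. For $c\in[0,1]$ some point of $\Gamma$ has $z=c$, so $\rho_c\ge0$.

The seller may need to randomize. Let $\omega=(q,\xi)\in\Omega=Q\times[0,1]$, where $\xi$ is an independent uniform variable, and let $\PP$ be the distribution of $\omega$.

\begin{definition}[\textbf{Cutoffs and Markups}]
A \emph{cutoff rule} is a measurable map $\tau:\Omega\to T$. Its \emph{markup} is $a(\omega)=v(q,\tau(\omega))$.
\end{definition}

The next lemma, proved in Appendix~\ref{app:balance}, selects the cutoffs we use.

\begin{lemma}[\textbf{Balanced Cutoffs}]\label{lem:balance}
Let $c$ minimize $\Phi$ on $[0,1]$. There is a measurable choice $(\tau(\omega),z(\omega))\in\Gamma$ attaining $\rho_c(q)$ whose markup satisfies $\Ex[a]\le0$ if $c>0$, and $\Ex[a]\ge0$ if $c<1$.
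\end{lemma}

\begin{definition}[\textbf{Decoy Mechanism}]\label{def:decoy}
Take the cutoffs of Lemma~\ref{lem:balance} and let $M=\max\{\Ex[a^+],\Ex[a^-]\}$. If $M=0$, the seller reveals the state for free. Otherwise she proceeds as follows.
\begin{enumerate}
\item If the true $\omega$ has positive markup, she draws a decoy from the sub-probability measure $a^-\PP/M$. If it has negative markup, she draws one from $a^+\PP/M$. If the markup is zero or no decoy is drawn, she reveals the state for free.
\item Having drawn a decoy, she announces it together with the true $\omega$, listing the one with positive markup first.
\item If their markups are $a>0$ and $-b<0$, she offers to say which is real at the price $ab/(a+b)$.
\end{enumerate}
\end{definition}

\begin{definition}[\textbf{Ratio-Ordered Payoffs}]
The payoff $v$ is \emph{ratio-ordered} if, for any two states $q,q'$, the ratio $v(q,t)/v(q',t)$ is weakly monotone in $t$ on the interval where both payoffs are positive, and also on the interval where both are negative. The direction may depend on the states and on the interval.
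\end{definition}

\begin{theorem}[\textbf{Optimality of the Decoy Mechanism}]\label{thm:main}
Let $v$ be continuous and non-decreasing in $t$, and let the type and the state be independent with any distributions $F$ and $G$ such that $\Ex[\hat v]<\infty$.
\begin{enumerate}
\item The decoy mechanism earns $R$.
\item No non-discriminatory mechanism earns more, so $\RevND=R$.
\item If $v$ is ratio-ordered, then no sequential mechanism earns more, so $\Rev=R$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $v(q,t)=\alpha(q)\,h(t+\beta(q))$, where $\alpha\ge0$ and $h$ is continuous and strictly increasing with $h(0)=0$. If $\log|h|$ is concave on each side of $0$, then $v$ is ratio-ordered, because the difference of two translates of a concave function is monotone. The choice $h(y)=y$ gives every linear payoff. Other choices are $y^3$, $\tanh y$, and the loss-averse payoff $y^+-\lambda y^-$ with $\lambda>1$. These three are not convex, so they fall outside the generalization in Section~5.1 of LSX.
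\end{remark}

\begin{remark}
A sample splits the prior into posteriors, and the seller posts a price at each. Part~3 therefore says that, for ratio-ordered payoffs, $\Rev$ is the concave closure of $\RevSingle$ as a function of the prior $G$. The unbounded gap between the two that LSX exhibit is exactly the value of a free sample.
\end{remark}

\subsection{An Example}

In the credit example of LSX, $v(q,t)=qt-2$, the repayment probability $q$ is uniform on $[0,1]$, and the lender's profit $t$ is uniform on $[2,3]$. At $c=1$ the cutoff maximizes $(q\tau-2)(3-\tau)$, so
\[
(\tau,a)=\Big(\frac32+\frac1q,\ \frac{3q-2}{2}\Big)\ \text{ if }q>\frac23,
\qquad
(\tau,a)=(3,\ 3q-2)\ \text{ if }q\le\frac23 .
\]
Here $\Ex[a^+]=1/12$ and $\Ex[a^-]=2/3$. Since $\Phi(c)\ge\Phi(1)+(c-1)\Ex[a]$, the minimum is indeed at $c=1$, and
\[
R=\int_{2/3}^1\frac{(3q-2)^2}{4q}\,\dd q=\ln\frac32-\frac38 .
\]
This equals the integral of the payment function of their optimal menu.

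A score above $2/3$ is always published with a low decoy. A score below $2/3$ gets a high decoy with probability $1/8$, and is otherwise disclosed. For instance, the lender may hear that the score is either $1$ or $1/2$. The two are then equally likely, the answer costs $1/4$, and the types $t\ge2.5$ buy it.

\subsection{The Power of Information Discrimination, Revisited}

The hypothesis in part~3 of Theorem~\ref{thm:main} cannot be weakened in the following sense.

\begin{theorem}[\textbf{When Discrimination Is Useless}]\label{thm:converse}
Suppose that $v(q,\cdot)$ is continuous and strictly increasing for every $q$, that some state has positive payoff for all types, and that some state has negative payoff for all types. Then $\RevND=\Rev$ for all $F$ and all $G$ with $\Ex[\hat v]<\infty$ if and only if $v$ is ratio-ordered. If it is not, the equality fails for distributions supported on three types and three states.
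\end{theorem}

Convexity is no substitute for the ratio condition, even approximately.

\begin{proposition}\label{prop:gap}
For each $n\ge2$ there is an instance with $n$ types and payoffs convex and non-decreasing in $t$ in which $\RevND\le2$ and $\Rev\ge3n/16$.
\end{proposition}

Finally, although the price need not depend on the buyer, it must in general depend on the sample.

\begin{proposition}\label{prop:fixed}
For each $n\ge2$ there is a linear instance in which $\Rev\ge n/4$, while every free-sample mechanism that posts the same price after all samples earns at most $3/2$.
\end{proposition}

These three results are proved in Appendix~\ref{app:examples}.

\section{Proof of the Main Theorem}

We first show that the decoy mechanism earns at least $R$. We then reduce both upper bounds to one inequality about finitely many types, and prove that inequality in each of the two settings.

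\subsection{Useful Properties of Pairwise Samples}

\begin{lemma}[\textbf{Pairing}]\label{lem:pair}
Let $\tau$ be a cutoff rule with markup $a$. Let $\gamma$ be a measure on $\Omega\times\Omega$ whose first marginal is at most $a^+\PP$ and whose second marginal is at most $a^-\PP$. There is a pairwise free-sample mechanism in which each type $t$ pays at least
\begin{equation}\label{eq:pay}
\gamma\{(\omega,\omega'):\ \tau(\omega)\le t\le\tau(\omega')\}.
\end{equation}
If the marginals equal $a^+\PP$ and $a^-\PP$, and $\tau(\omega)\le\tau(\omega')$ holds $\gamma$-almost everywhere, then his utility is $\Ex[(v(q,t)-a)^+]$. For linear $v$, the same holds for real-valued cutoffs with integrable markup.
\end{lemma}

\begin{proof}
For a pair $(\omega,\omega')$ write $a=a(\omega)$ and $b=-a(\omega')$. Both are positive $\gamma$-almost everywhere. Give the outcome ``the pair is announced and $\omega$ is real'' the measure $\gamma/a$, and the outcome ``the pair is announced and $\omega'$ is real'' the measure $\gamma/b$. By the marginal conditions, these use at most the probability available on $\{a>0\}$ and $\{a<0\}$, respectively. With the remaining probability the state is revealed for free.

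Pairs are announced according to $(1/a+1/b)\gamma$. At the price $ab/(a+b)$, a buyer's expected payment is therefore the $\gamma$-measure of the pairs at which he buys. Put
\[
y=\frac{v(q,t)-a}{a},\qquad y'=\frac{v(q',t)+b}{b}.
\]
Per unit of $\gamma$, passing without buying gives type $t$ utility $0$, buying and acting only in $q$ gives $y$, and acting without buying gives $y+y'$.

Suppose that $\tau(\omega)\le\tau(\omega')$. Then $v(q',t)>0$ implies $t>\tau(\omega')$ and hence $v(q,t)>0$. So he never wants to act only in $q'$, and one of the three options is optimal. If $\tau(\omega)\le t\le\tau(\omega')$, then $y\ge0\ge y'$ and he buys. This proves \eqref{eq:pay}.

Similarly, $y'>0$ implies $t>\tau(\omega')$ and hence $y\ge0$. Thus $\max\{0,y,y+y'\}=y^++(y')^+$. When the marginal conditions hold with equality, this integrates against $\gamma$ to $\Ex[(v(q,t)-a)^+;a\ne0]$. On $\{a=0\}$ the state is revealed for free, which supplies the remaining term. The argument uses only monotonicity of $v$, which in the linear case holds on all of $\RR$.
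\end{proof}

\begin{lemma}\label{lem:lower}
The decoy mechanism earns at least $R$.
\end{lemma}

\begin{proof}
We have $a\,(c-z)=\rho_c(q)\ge0$. If $M=0$, then $R=0$. Otherwise the decoy mechanism is that of Lemma~\ref{lem:pair} with $\gamma=(a^+\PP)\otimes(a^-\PP)/M$. For any $(\tau,z),(\tau',z')\in\Gamma$, the probability that $\tau\le t\le\tau'$ is at least $F(\tau')-F(\tau-)\ge z'-z$. So the revenue is at least
\begin{equation}\label{eq:rev}
\int\big[(c-z(\omega))+(z(\omega')-c)\big]\,\dd\gamma
=\frac{\Ex[a^-]}{M}\,\Ex[\rho_c;a>0]+\frac{\Ex[a^+]}{M}\,\Ex[\rho_c;a<0].
\end{equation}
If $\Ex[a]=0$, both coefficients are $1$. If $\Ex[a]<0$, the first coefficient is $1$, and $c=1$ by Lemma~\ref{lem:balance}. On $\{a<0\}$ we then have $0\le\rho_1=a(1-z)\le0$, so the second expectation vanishes. The case $\Ex[a]>0$ is symmetric. In each case \eqref{eq:rev} equals $\Ex[\rho_c]=R$.
\end{proof}

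\subsection{Reduction to Finitely Many Types}

\begin{lemma}\label{lem:finite}
Suppose that, for all types $s_1\le\dots\le s_n$ and all $0\le k\le n$, a mechanism satisfies
\begin{equation}\label{eq:finite}
\sum_{i=1}^n p(s_i)\le
\Ex\Big[\max_{i\le k}\,(k-i+1)\,v^+(q,s_i)\Big]+\Ex\Big[\max_{i>k}\,(i-k)\,v^-(q,s_i)\Big],
\end{equation}
where an empty maximum is $0$. Then it earns at most $R$.
\end{lemma}

\begin{proof}
Fix $c\in[0,1]$ and put $k=\lfloor cn\rfloor$. Let $z_1\le\dots\le z_n$ be the order statistics of $n$ independent uniform variables, and let $s_i$ be the $z_i$-quantile of $F$. Then $(s_i,z_i)\in\Gamma$. With $\delta_n=1/n+\max_i|z_i-i/n|$,
\[
\frac{k-i+1}{n}\le c-z_i+\delta_n,\qquad \frac{i-k}{n}\le z_i-c+\delta_n .
\]
Since $\rho_c\ge0$, each maximum in \eqref{eq:finite} is at most $n[\rho_c(q)+\delta_n\hat v(q)]$. For a given $q$ at most one of the two maxima is non-zero, because $v(q,\cdot)$ is non-decreasing. Therefore
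\[
\frac1n\sum_{i=1}^n p(s_i)\le\Phi(c)+\delta_n\Ex[\hat v].
\]
Now average over the $z_i$. The left side has mean $\int p\,\dd F$, and the mean of $\delta_n$ tends to $0$ by the Glivenko--Cantelli theorem. Hence $\int p\,\dd F\le\Phi(c)$ for every $c\in[0,1]$.
\end{proof}

\subsection{The Upper Bound without Discrimination}

When all types watch the same process, their strategies can be rearranged so that higher types act whenever lower types do, without changing the total payment.

\begin{lemma}\label{lem:ND}
Every non-discriminatory mechanism satisfies \eqref{eq:finite}.
\end{lemma}

\begin{proof}
Without buyer nodes, the path through the tree can be drawn in advance, independently of the buyer's behavior. A strategy specifies when to leave this path and which action to take. We draw any private randomization of the strategies in advance as well.

Take types $s\le t$ with optimal strategies that act on the events $A$ and $A'$, respectively. We build an \emph{upper} and a \emph{lower} strategy. Both stay until the first moment at which one of the two original strategies leaves, and then proceed as follows.
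\begin{itemize}
\item If both originals leave, both new strategies leave. The upper one acts if either original does, and the lower one acts if both do.
\item If only one leaves and it acts, the upper strategy leaves and acts. The lower one follows the remaining original.
\item If only one leaves and it passes, the lower strategy leaves and passes. The upper one follows the remaining original.
\end{itemize}
These rules use only the history seen so far. The upper strategy acts on $A\cup A'$ and the lower one on $A\cap A'$. On every path the two exit times are the original two in some order, so the sum of the payments is unchanged.

Give the lower strategy to $s$ and the upper one to $t$. The sum of their utilities changes by
\[
\Ex[v(q,t)-v(q,s);\,A\setminus A']\ge0.
\]
Neither utility can rise, since the originals were optimal. So both new strategies are optimal.

Apply this operation to $(s_1,s_2),(s_2,s_3),\dots,(s_{n-1},s_n)$, and repeat the sweep $n$ times. On each path this is a bubble sort of the $n$ actions. We obtain optimal strategies with action events $A_1\subseteq\dots\subseteq A_n$ and expected payments $p_i$ such that $\sum_ip_i=\sum_ip(s_i)$.

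Let $A_0$ be empty, let $A_{n+1}$ be the sure event, and set $p_0=p_{n+1}=0$. These describe leaving at once. The events $D_i=A_i\setminus A_{i-1}$ are disjoint. Type $s_i$ weakly prefers strategy $i$ to strategies $i-1$ and $i+1$, so
\[
p_i-p_{i-1}\le\Ex[v^+(q,s_i);D_i],\qquad p_i-p_{i+1}\le\Ex[v^-(q,s_i);D_{i+1}].
\]
Substituting these bounds into the identity
\[
\sum_{i=1}^np_i=\sum_{i\le k}(k-i+1)(p_i-p_{i-1})+\sum_{i>k}(i-k)(p_i-p_{i+1})
\]
and using disjointness gives \eqref{eq:finite}.
\end{proof}

\subsection{The Upper Bound for Ratio-Ordered Payoffs}

In a general mechanism different types follow different paths, and the rearrangement above is unavailable. The ratio condition lets us order the states instead.

\begin{lemma}\label{lem:ratio}
If $v$ is ratio-ordered, every sequential mechanism satisfies \eqref{eq:finite}.
\end{lemma}

\begin{proof}
We show that $\sum_{i\le k}p(s_i)$ is at most the first term on the right of \eqref{eq:finite}. By mirroring, $\sum_{i>k}p(s_i)$ is then at most the second. Assume $k\ge1$. For $i\le k$ write $w_i(q)=v^+(q,s_i)$ and $u_i=u(s_i)$, and let $\pi_i(q)$ be the probability that $s_i$ acts in state $q$.

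\emph{Step 1: ordering the states.}
Fix $q,q'$. The sets of types with positive payoff in these states are upper intervals $I$ and $I'$, say with $I'\subseteq I$. On $I$, the ratio $v^+(q',t)/v(q,t)$ is continuous, vanishes outside $I'$, and is positive and monotone on $I'$. If $\emptyset\ne I'\ne I$, it tends to $0$ at the left end of $I'$ and so is non-decreasing. In every case it is monotone on $I$. Hence $w_j(q)w_i(q')-w_i(q)w_j(q')$ has the same weak sign for all $i<j$.

Let $\kappa(q)=\sum_i i\,w_i(q)/\sum_iw_i(q)$, with $\kappa(q)=k+1$ if $w_k(q)=0$. We claim that
\begin{equation}\label{eq:LR}
\kappa(q)\le\kappa(q')\quad\Longrightarrow\quad w_j(q)\,w_i(q')\le w_i(q)\,w_j(q')\ \text{ for all }i<j.
\end{equation}
This is trivial if either vector $w(q)$ or $w(q')$ vanishes. Otherwise normalize both to distributions on $\{1,\dots,k\}$. If the reverse inequalities hold, the first dominates the second in likelihood ratio, and hence stochastically. Its mean is no larger, so the two distributions coincide and \eqref{eq:LR} holds with equality.

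Let $y(\omega)$ be the quantile of $\kappa(q)$, with ties broken by $\xi$. Then $y$ is uniform on $[0,1]$, and $y(\omega)<y(\omega')$ implies $\kappa(q)\le\kappa(q')$.

\emph{Step 2: passing to thresholds.}
Let $\theta_i\in[0,1]$ be the smallest number for which $B_i=\{y<\theta_i\}$ satisfies $\Ex[w_i;B_i]=\Ex[w_i\pi_i]$. Then $w_i>0$ on $B_i$. Indeed, if $w_i(q)=0$, then $w_i(q')=0$ whenever $y(\omega')>y(\omega)$. This follows from \eqref{eq:LR} with $j=k$ when $w_k(q)>0$, and from the definition of $\kappa$ otherwise. Such an $\omega$ in $B_i$ would contradict the minimality of $\theta_i$.

Put $d=(1-\pi_i)\mathbf 1_{B_i}$ and $e=\pi_i(1-\mathbf 1_{B_i})$, so that $\Ex[w_id]=\Ex[w_ie]$. For $j>i$, multiplying \eqref{eq:LR} by $d(\omega)e(\omega')$ and integrating gives
\[
\Ex[w_jd]\,\Ex[w_ie]\le\Ex[w_id]\,\Ex[w_je].
\]
If $\Ex[w_id]>0$ we may cancel it, and otherwise $d=0$ almost surely. Either way $\Ex[w_jd]\le\Ex[w_je]$, that is, $\Ex[w_j;B_i]\le\Ex[w_j\pi_i]$. By \eqref{eq:IC},
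\[
u_j-u_i\ \ge\ \Ex\big[(v(q,s_j)-v(q,s_i))\,\pi_i\big]\ \ge\ \Ex[(w_j-w_i)\pi_i]\ \ge\ \Ex[w_j-w_i;B_i].
\]
Define $\hat p_i=\Ex[w_i;B_i]-u_i$, which is at least $p(s_i)$, and set $\hat p_0=0$ and $B_0=\emptyset$. The last display and $u_j\ge0$ give
\begin{equation}\label{eq:down}
\hat p_j-\hat p_i\le\Ex[w_j;B_j]-\Ex[w_j;B_i]\qquad\text{for }0\le i<j\le k.
\end{equation}

\emph{Step 3: keeping the record payments.}
Let $0=i_0<i_1<\dots<i_N$ be the indices at which $\hat p_i$ strictly exceeds all earlier values. Any two of the sets $B_i$ are nested, so \eqref{eq:down} forces $B_{i_{l-1}}\subseteq B_{i_l}$. Bounding each $\hat p_i$ by the running maximum yields
\[
\sum_{i\le k}p(s_i)\le\sum_{l=1}^N(k-i_l+1)(\hat p_{i_l}-\hat p_{i_{l-1}})
\le\sum_{l=1}^N\Ex\big[(k-i_l+1)\,w_{i_l};\,B_{i_l}\setminus B_{i_{l-1}}\big].
\]
The events in the last sum are disjoint, so it is at most $\Ex[\max_{i\le k}(k-i+1)w_i]$.
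\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:finite} and~\ref{lem:ND} give $\RevND\le R$. The decoy mechanism is non-discriminatory and earns at least $R$ by Lemma~\ref{lem:lower}. This proves parts~1 and~2. Part~3 follows from Lemmas~\ref{lem:finite} and~\ref{lem:ratio}.
\end{proof}

\section{Generalizations}

\subsection{Replacing an Arbitrary Mechanism}

A seller may care about buyer surplus, or be unsure of $F$, and so prefer a mechanism that does not maximize expected revenue. With linear payoffs she still does not need a menu.

\begin{theorem}[\textbf{Type-by-Type Replacement}]\label{thm:dominance}
Let $v$ be linear, and take any sequential mechanism with $p(t)\ge0$ for all $t$. There is a pairwise free-sample mechanism in which every type $t\in T$ has utility exactly $u(t)$ and pays at least $p(t)$ in expectation.
\end{theorem}

\begin{proof}
Write $x=-\beta$ and $m=\Ex[\alpha]$. If $m=0$, then $u=p=0$ and there is nothing to prove. Otherwise, rank the points of $\Omega$ by $x(q)$, breaking ties by $\xi$. This gives a rank $r(\omega)$ whose distribution under the measure $\alpha\PP$ is Lebesgue measure on $[0,m]$, and a non-decreasing integrable function $X$ with $x=X(r)$ almost everywhere under $\alpha\PP$. The function $L(r)=\int_0^rX$ is convex and continuous. Since the lowest ranks have the smallest $x$,
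\begin{equation}\label{eq:lorenz}
\Ex[\alpha x;A_s]\ge L(P_s),\qquad\text{where }P_s=\Ex[\alpha;A_s].
\end{equation}

\emph{Step 1: bounding the payments.}
By \eqref{eq:IC}, the convex function
\[
U(t)=\max\Big\{0,\ mt-L(m),\ \sup_{s\in T}\big(tP_s-\Ex[\alpha x;A_s]-p(s)\big)\Big\},\qquad t\in\RR,
\]
agrees with $u$ on $T$. Let $K(r)=\sup_{t\in\RR}\,(tr-U(t))$ for $r\in[0,m]$. By \eqref{eq:lorenz} and $p\ge0$, we have $U(t)\le\max_r(tr-L(r))$, so $K\ge L$ by convex duality. The first two terms of $U$ give $U(t)\ge(r/m)(mt-L(m))$. Hence
\[
L(r)\le K(r)\le rL(m)/m.
\]
Thus the convex function $K$ is continuous on $[0,m]$, and so absolutely continuous. The difference $D=K-L$ is non-negative and vanishes at both ends. Let $Y$ be the right derivative of $K$. All slopes of $U$ lie in $[0,m]$, so duality also gives
\begin{equation}\label{eq:U}
U(t)=\max_{r\in[0,m]}\,(tr-K(r))=\int_0^m(t-Y(r))^+\,\dd r .
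\end{equation}
For $t\in T$, the line indexed by $s=t$ supports $U$ at $t$. Therefore $r=P_t$ attains the maximum in \eqref{eq:U}, and $K(P_t)=\Ex[\alpha x;A_t]+p(t)$. Together with \eqref{eq:lorenz}, this shows that
\begin{equation}\label{eq:D}
p(t)\le D(P_t),\qquad\text{and}\qquad Y(r)\le t\le Y(r')\ \text{ whenever }0<r<P_t<r'<m.
\end{equation}

\emph{Step 2: pairing the states.}
Take the cutoffs $\tau=Y(r)$, defined arbitrarily where $r\in\{0,m\}$. The markup is $a=\alpha\,(Y(r)-X(r))=\alpha D'(r)$ almost surely, and is integrable. Under $a^\pm\PP$, the rank has the continuous cumulative mass function $H_\pm(r)=\int_0^r(D')^\pm$. Since $H_+-H_-=D$, the two measures have the same total mass and $H_+\ge H_-$. Matching equal quantiles therefore couples the ranks so that $r\le r'$. Drawing $\omega$ and $\omega'$ from $a^+\PP$ and $a^-\PP$ conditionally on these ranks gives a coupling $\gamma$ of the two measures with $\tau(\omega)\le\tau(\omega')$.

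Apply Lemma~\ref{lem:pair}. By \eqref{eq:U}, type $t$ has utility $\Ex[\alpha(t-\tau)^+]=U(t)=u(t)$. By \eqref{eq:D}, he pays at least
\[
\gamma\{r<P_t<r'\}=H_+(P_t)-H_-(P_t)=D(P_t)\ge p(t).\qedhere
\]
\end{proof}

The construction does not use $F$. Among mechanisms with non-negative expected payments, pairwise free samples therefore suffice for any objective that depends only on $u$ and $p$ and is non-decreasing in $p$. Examples are weighted sums of revenue and buyer surplus, and worst-case revenue over a set of type distributions.

\subsection{Correlated Types and More Actions}

Our results do not cover correlated types or more than two actions. The price in a free-sample mechanism is correlated with the state, so under correlation different types would expect to pay different amounts for the same strategy, and \eqref{eq:IC} would fail. With more actions, the first strategy to leave need not take an extreme action, which the rearrangement in Lemma~\ref{lem:ND} requires. We leave the value of discrimination in these two settings open.

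\appendix

\section{Balanced Cutoffs: Proof of Lemma~\ref{lem:balance}}\label{app:balance}

Formula \eqref{eq:R} defines $\rho_c(q)$ for every real $c$ as the maximum of a compact family of affine functions of $c$, with slopes $v(q,\tau)$. The left and right derivatives of such a maximum are the least and greatest slopes among the maximizers (Danskin's theorem). Because $\Gamma$ is totally ordered and $v(q,\cdot)$ is non-decreasing, these slopes occur at the smallest and the largest maximizer. Both selections are measurable in $q$ by the measurable maximum theorem. Call their markups $a_{\rm lo}$ and $a_{\rm hi}$.

The difference quotients of $c\mapsto\rho_c(q)$ are bounded by $\hat v(q)$. By dominated convergence, the left and right derivatives of $\Phi$ at $c$ are $\Ex[a_{\rm lo}]$ and $\Ex[a_{\rm hi}]$. Minimality of $c$ gives $\Ex[a_{\rm lo}]\le0$ if $c>0$, and $\Ex[a_{\rm hi}]\ge0$ if $c<1$. Use the smallest maximizer if $c=1$ and the largest if $c=0$. If $0<c<1$, use $\xi$ to mix the two with the constant probability that makes $\Ex[a]=0$. \qed

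\section{Revenue with and without Discrimination}\label{app:examples}

The first two proofs use the following consequence of Theorem~\ref{thm:main}:
\begin{equation}\label{eq:one}
\RevND\le\Phi(1)=\Ex\Big[\max_{\tau\in T}\,v^+(q,\tau)\Pr(t\ge\tau)\Big].
\end{equation}
When $F$ has finite support, the maximum can be restricted to the support.

\subsection{Proof of Theorem~\ref{thm:converse}}

Sufficiency is Theorem~\ref{thm:main}. Suppose that $v$ is not ratio-ordered. By mirroring, we may assume that the failure concerns positive payoffs. A non-monotone function has three points at which the middle value is strictly the largest or strictly the smallest. After exchanging the two states if necessary, we obtain states $q,q'$ and types $s_1<s_2<s_3$ such that $x_i=v(q,s_i)$ and $y_i=v(q',s_i)$ are positive, strictly increasing in $i$, and satisfy
\[
y_2/x_2>\max\{y_1/x_1,\ y_3/x_3\}.
\]

Support $F$ on these types, with tail probabilities $S_i=\Pr(t\ge s_i)$ given by
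\[
S_1=1,\qquad S_2=(1-\delta)\,x_1/x_2,\qquad S_3=x_1/x_3 .
\]
Choose $\delta>0$ so small that $S_2>S_3$ and $S_2y_2>\max\{S_1y_1,S_3y_3\}$. Let $G$ put mass $\eta$ on each of $q$ and $q'$, and the rest on an always-bad state $q_-$. Choose $\eta>0$ so small that $\eta(x_3+y_3)+(1-2\eta)v(q_-,t_2)<0$. By \eqref{eq:one},
\[
\RevND\le\eta\,(x_1+S_2y_2).
\]

Now offer three pass/fail tests, none of which passes $q_-$. By the choice of $\eta$, each of the three types acts after a pass, and stays passive after a fail or without a test. Prices and utilities below are in units of $\eta$.
\begin{center}
\begin{tabular}{c|cc|l|l}
Test & $\Pr(\text{pass}\mid q)$ & $\Pr(\text{pass}\mid q')$ & Price & Utility of $s_i$\\\hline
1 & $1$ & $0$ & $x_1$ & $x_i-x_1$\\
2 & $1-\epsilon$ & $1$ & $x_1+y_2-\epsilon x_2$ & $x_i-x_1+y_i-y_2-\epsilon(x_i-x_2)$\\
3 & $1$ & $1$ & $x_1+y_2+\epsilon(x_3-x_2)$ & $x_i-x_1+y_i-y_2-\epsilon(x_3-x_2)$
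\end{tabular}
\end{center}
Choose $\epsilon\in(0,1)$ with $\epsilon(x_2-x_1)<y_2-y_1$ and $\epsilon(x_3-x_2)<y_3-y_2$. The last column shows that test $i$ is optimal for $s_i$ and gives him non-negative utility. The revenue is
\[
\eta\,\big[x_1+S_2y_2+\epsilon(S_3x_3-S_2x_2)\big]=\eta\,(x_1+S_2y_2+\epsilon\delta x_1),
\]
which exceeds $\RevND$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

The types are $1,\dots,n$, with $\Pr(t\ge i)=4^{1-i}$. With probability $1/2$ the state is bad and pays $-4^{n+1}$ to every type. Otherwise it is a uniform string $q\in\{0,1\}^n$, and $v(q,i)$ equals $4^i$ if $q_i=1$ and $4^i/2$ if $q_i=0$. For a string, $v(q,i+1)\ge2v(q,i)>0$, so the linear interpolation to $[1,n]$ is convex and increasing. By \eqref{eq:one}, $\RevND\le\frac12\cdot4=2$.

Let test $i$ pass exactly the strings with $q_i=1$, and price it at $4^i/16$. Every type acts after a pass, and stays passive after a fail or without a test. Type $i$ gets utility $4^i/4-4^i/16=3\cdot4^i/16$ from test $i$. Any other test is worth $\frac14\cdot\frac34\cdot4^i=3\cdot4^i/16$ to him before its positive price is deducted. So he buys test $i$. Since $\Pr(t=i)\ge\frac34\cdot4^{1-i}$, the revenue is at least $3n/16$. \qed

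\subsection{Proof of Proposition~\ref{prop:fixed}}

Let $v(q,t)=t-q$, $N=2^n$, $s_0=0$ and $s_j=N^j$ for $j\ge1$. The types are $s_1,\dots,s_n$, with $S_j=\Pr(t\ge s_j)=(2N)^{1-j}$. For $1\le j\le n$, the state is $s_{j-1}$ with probability $g_j=2^{j-n-2}$. With the remaining probability, which exceeds $1/2$, it is $2s_n$. Note that $g_js_jS_j=1/2$.

Give state $s_{j-1}$ the cutoff $s_j$, and state $2s_n$ the cutoff $s_n$. Then $\Ex[a^+]\le s_n/2\le\Ex[a^-]$. Lemma~\ref{lem:pair} with $\gamma=(a^+\PP)\otimes(a^-\PP)/\Ex[a^-]$ yields
\[
\Rev\ge\sum_{j=1}^ng_j(s_j-s_{j-1})S_j\ge n/4 .
\]

Now take any sample followed by a constant price $P$. A type $s_j<P$ never buys, since his payoff never exceeds $s_j$. If all types are below $P$, the revenue is $0$. Otherwise let $s_j$ be the lowest type with $s_j\ge P$. His utility is non-negative, so he pays at most $\Ex[v^+(q,s_j)]\le2g_js_j$ and contributes at most $2g_js_jS_j=1$ to the revenue. Higher types pay at most $P\le s_j$, and together contribute at most $s_jS_j/(2N)=2^{-j}\le1/2$. The total is at most $3/2$. \qed

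\end{document}
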